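# Relaxation and convexity under argument deviations: sharp conditions for finite integrands and finite functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the functional
$$I(u)=\int_\Omega f\big(x,\{u_i(g_{ij}(x))\}_{i,j=1}^{k,l}\big)\,d\mu_\Omega(x)$$
on $(L^p(\Theta))^k$, where $\Omega$ and $\Theta$ are standard finite measure spaces, $\Theta$ is nonatomic, and the deviations $g_{ij}$ are nonsingular. By a theorem of E. Stepanov, the weak relaxation of $I$ equals its convexification for all extended-valued integrands exactly when the deviations are unifiable. We find the exact conditions for real-valued integrands and for real-valued functionals. The three conditions are all different. When one of the two new conditions fails, a polynomial integrand, respectively an analytic Lipschitz integrand, gives a weakly lower semicontinuous nonconvex functional. For an ergodic row of injective measure preserving deviations, the condition for real-valued integrands holds if and only if almost every orbit has two ends.

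## 1. Introduction

Let $\Omega$ and $\Theta$ be Polish spaces carrying completed finite Borel measures $\mu_\Omega$ and $\mu_\Theta$, the second one nonatomic. Let $g_{ij}:\Omega\to\Theta$, $i=1,\dots,k$, $j=1,\dots,l$, be measurable and nonsingular:
$$\mu_\Theta(e)=0\ \Rightarrow\ \mu_\Omega(g_{ij}^{-1}(e))=0. \tag{1}$$
On $L^p_k:=(L^p(\Theta))^k$, $1\le p\le\infty$, consider
$$I(u):=\int_\Omega f\big(x,\{u_i(g_{ij}(x))\}_{i,j=1}^{k,l}\big)\,d\mu_\Omega(x). \tag{2}$$
An *integrand* is a jointly measurable $f:\Omega\times\mathbb R^{kl}\to\mathbb R\cup\{+\infty\}$ such that the function integrated in (2) has integrable negative part for every $u\in L^p_k$. Every measurable $f\ge0$ qualifies. No continuity or coercivity is assumed.

For $p=\infty$, "weak" always means "weak\*". The relaxation $sc^-I$ is the greatest weakly lower semicontinuous minorant of $I$. The convexification $I^{**}$ is the greatest minorant that is also convex. Both may take the value $-\infty$. Their epigraphs are the weak closure and the weakly closed convex hull of the epigraph of $I$.

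Such functionals arise in the control of equations with deviating argument. Stepanov [10] proved that $sc^-I=I^{**}$ for all integrands if and only if $\{g_{ij}\}$ is *unifiable*; see [11, 12] for closely related results. Unifiability is restrictive: it already fails for two incommensurable delays on a long enough interval. However, the counterexamples of [10] take only the values $0$ and $+\infty$, so they do not tell what happens when $f$ or $I$ is finite.

We settle both cases. The main result, Theorem 4, is summarized below. Its first line is the theorem of [10].

| $sc^-I=I^{**}$ for | if and only if the deviations are | otherwise $I$ can be weakly lower semicontinuous and nonconvex, with $f(x,\cdot)$ |
|---|---|---|
| all integrands | unifiable | extended-valued |
| all real-valued $f$ | unifiable off sets of arbitrarily small $h\mu_\Omega$-measure, for every finite weight $h$ | a polynomial of degree at most 4 |
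| all real-valued $I$ | unifiable off sets of arbitrarily small measure | real analytic and Lipschitz |

Theorem 1 expresses these conditions dynamically. The third one means that there is no strongly ergodic atom. For a row of injective measure preserving deviations, the second one means that almost every orbit in every ergodic atom has two ends. For constant delays not exceeding the length of the time interval, the three conditions say that the rational rank of the delays is one, at most two, and arbitrary, respectively.

Several ideas come from earlier work. The use of Lyapunov's theorem and the reduction of matrices to rows are taken from [10]. For measure preserving group actions, the link between the failure of strong ergodicity and the convexity of the set of statistics of partitions is due to Abért and Weiss [1]. Our Lemma 1 is a weighted variant of the maximality arguments used for local spectral gap [3, 7, 8] and for the isoperimetric criterion of hyperfiniteness (see [4]). The result on ends relies on a theorem of Conley, Gaboriau, Marks and Tucker-Drob [4].

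Two special situations have a literature of their own. Incommensurable delays with compact control sets and continuous data were relaxed in spaces of Young measures in [9, 13], and we claim no novelty for convexity in that setting. For double integrals it is well known that weak lower semicontinuity does not force convexity; see [6] and its references.

## 2. Almost unifiability and the geometry of orbits

In this section and the next one, $k=1$ and the deviations form a row $(g_1,\dots,g_l)$. We write $\mu:=\mu_\Theta$, take all sets and maps to be Borel, and put $0\cdot\infty=0$. Fix a Borel injection $\iota:\Theta\to\mathbb R$.

Call $\gamma:\Theta\to\mathbb R$ *diffuse* if all its level sets are null. Call $Z\subset\Omega$ a *cut* if some diffuse $\gamma$ satisfies
$$\gamma\circ g_1=\dots=\gamma\circ g_l\quad\text{a.e. on }\Omega\setminus Z.$$
The set $\Omega$ is always a cut. Infima over $Z$ are taken over all cuts.

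**Definition 1.** The row $(g_1,\dots,g_l)$ is

- *unifiable* [10] if the empty set is a cut;
- *strongly almost unifiable* if $\inf_Z\int_Zh\,d\mu_\Omega=0$ for every measurable $h:\Omega\to[0,\infty)$, integrable or not;
- *almost unifiable* if $\inf_Z\mu_\Omega(Z)=0$.

Each property implies the next one.

**Example 1.** Let $\Omega=\Theta$ and let $T$ be an ergodic measure preserving map, not necessarily invertible. The row $(\mathrm{id},T)$ is the basic nonunifiable example of [10]. It is strongly almost unifiable. Indeed, given $h$, choose $D$ of positive measure with $\int_Dh\,d\mu$ small. Let $\gamma(x)$ be the value of $\iota$ at the first point of $x,Tx,T^2x,\dots$ lying in $D$. Then $\gamma$ is defined a.e., is diffuse, and satisfies $\gamma\circ T=\gamma$ outside $D$.

For $A\subset\Theta$ put
$$\partial A:=\bigcup_jg_j^{-1}(A)\setminus\bigcap_jg_j^{-1}(A).$$
Taking a sublevel set of $\gamma$, we see that
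$$\text{every cut contains, up to a null set, some }\partial A\text{ with }\mu(A)=\mu(\Theta)/2. \tag{3}$$

Let $a_j$ be a finite density of $(g_j)_\#\mu_\Omega$ with respect to $\mu$, and set $w:=(1+\sum_ja_j\circ g_j)^{-1}$. Then $0<w\le1$ and $(g_j)_\#(w\mu_\Omega)\le\mu$ for all $j$. By absolute continuity, the row is almost unifiable if and only if $\inf_Z\int_Zw\,d\mu_\Omega=0$.

For $h:\Omega\to[1,\infty]$ define the symmetric, possibly infinite, measure
$$\rho_h:=l^{-2}\sum_{i,j}(g_i,g_j)_\#(hw\mu_\Omega)$$
on $\Theta^2$. The marginals of $\rho_1$ do not exceed $\mu$. We call $B\subset\Theta$ *$h$-expanding* if $\mu(B)>0$ and, for some $\kappa\in(0,1]$,
$$\rho_h(A\times(B\setminus A))\ge\kappa\mu(A)\quad\text{whenever }A\subset B,\ \mu(A)\le\mu(B)/2. \tag{4}$$

**Lemma 1.** *If there is no $h$-expanding set, then $\inf_Z\int_Zhw\,d\mu_\Omega=0$.*

PROOF: Fix $B$ of positive measure and $\eta>0$. For a disjoint family $\mathcal A$ of subsets of $B$, let $S(\mathcal A)$ consist of the pairs $(s,t)\in B^2$ such that some member of $\mathcal A$ contains exactly one of $s,t$. Consider the families whose members have measure in $(0,\mu(B)/2]$ and which satisfy
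$$\rho_h(S(\mathcal A))\le2\eta\,\mu\Big(\bigcup\mathcal A\Big).$$
The union of a chain of such families is countable, and it satisfies the inequality by monotone convergence. Hence there is a maximal family $\mathcal A$.

Suppose that $B':=B\setminus\bigcup\mathcal A$ is not null. Since $B'$ is not expanding, it contains a set $A$ with $0<\mu(A)\le\mu(B')/2$ and $\rho_h(A\times(B'\setminus A))\le\eta\mu(A)$. Adding $A$ to $\mathcal A$ enlarges $S(\mathcal A)$ only by $A\times(B'\setminus A)$ and its reflection. This contradicts maximality, so $\mathcal A$ partitions $B$ up to a null set.

Start with $B=\Theta$, and at the $n$-th step apply this construction to every cell, with $\eta=\varepsilon2^{-n}$. We get nested countable partitions whose cells have measure at most $2^{-n}\mu(\Theta)$. The set $S$ of pairs separated at some step satisfies $\rho_h(S)\le2\varepsilon\mu(\Theta)$. The discarded null sets play no role, by (1).

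Encode the sequence of cells containing a point by a Borel injection $\mathbb N^{\mathbb N}\to\mathbb R$. The resulting function is diffuse. Thus $Z:=\bigcup_{i,j}(g_i,g_j)^{-1}(S)$ is a cut, and $\int_Zhw\,d\mu_\Omega\le2l^2\varepsilon\mu(\Theta)$. □

The sets $A$ with $\mu_\Omega(\partial A)=0$ are called *invariant*. They form a σ-algebra, whose atoms we call *ergodic atoms*. An ergodic atom $E$ is *strongly ergodic* if
$$A_n\subset E,\quad\mu_\Omega(\partial A_n)\to0\quad\Longrightarrow\quad\mu(A_n)\,\mu(E\setminus A_n)\to0.$$

We call the row *measure preserving* if each $g_j$ is injective and $\mu(g_j(e))=\mu_\Omega(e)$ for all $e\subset\Omega$. Joining $g_i(x)$ to $g_j(x)$ whenever they differ then gives a graph of bounded degree on $\Theta$. Its connected components are the *orbits*. The number of *ends* of an orbit is the supremum of the number of infinite components left after deleting a finite set.

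For measure preserving rows we use two known facts.

- *Mass transport* (see [5]). If $\varphi\ge0$ is Borel and vanishes on pairs from different orbits, then $\int\sum_t\varphi(s,t)\,d\mu(s)=\int\sum_s\varphi(s,t)\,d\mu(t)$.
- *One-ended forests* [4]. Suppose that almost every component of a locally finite measure preserving Borel graph on a standard probability space is infinite and does not have exactly two ends. Then, outside an invariant null set, the graph has a Borel spanning forest all of whose trees have one end.

**Theorem 1.**

(a) *A row is unifiable if and only if it has no ergodic atom.*

(b) *A measure preserving row is strongly almost unifiable if and only if almost every point of every ergodic atom has an orbit with exactly two ends.*

(c) *A row is almost unifiable if and only if it has no strongly ergodic atom.*

Part (a) is essentially contained in [10] and is included for comparison.

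PROOF: *Step 1: reduction to one atom.* Write $\Theta=E_0\sqcup E_1\sqcup\dots$, where $E_1,E_2,\dots$ are the ergodic atoms. Up to null sets, all $g_j$ map $\Omega_n:=g_1^{-1}(E_n)$ into $E_n$. A set $Z$ is a cut if and only if each $Z\cap\Omega_n$ is a cut for the restricted row.

On $E_0$ the invariant σ-algebra is nonatomic. It therefore carries a diffuse measurable function, and the restricted row is unifiable. Consequently each of the three properties holds if and only if it holds on every ergodic atom.

We may thus assume that $\Theta$ is an ergodic atom. Since sublevel sets of a function $\psi$ as below are invariant,
$$\psi\circ g_1=\dots=\psi\circ g_l\ \text{ a.e.}\quad\Longrightarrow\quad\psi\text{ is a.e. constant}. \tag{5}$$
This proves (a).

*Step 2: proof of (c).* If $\Theta$ is strongly ergodic, (3) bounds the measure of cuts away from zero.

Otherwise there are sets $A_n$ with $\mu_\Omega(\partial A_n)\to0$ and $\mathbf 1_{A_n}\rightharpoonup\psi$ in $L^\infty$, where $0<\int\psi\,d\mu<\mu(\Theta)$. Composition with $g_j$ is weak\* continuous by (1), so (5) shows that $\psi$ is a constant in $(0,1)$. For any $B$ of positive measure, the measures of $B\cap A_n$ and $B\setminus A_n$ then have positive limits, whereas
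$$\rho_1\big((B\cap A_n)\times(B\setminus A_n)\big)\le\mu_\Omega(\partial A_n)\to0.$$
So no set is $1$-expanding, and Lemma 1 applies.

From now on the row is measure preserving. Almost every orbit is infinite, for otherwise the minimum of $\iota$ over finite orbits would contradict (5). Also, either almost every orbit has two ends or almost none does.

*Step 3: orbits with two ends.* Let $h:\Omega\to[0,\infty)$ and $\varepsilon>0$ be given. Denote by $K_r(t)$ the graph ball of radius $r$ about $t$. For some $r$, the points $t$ such that deleting $K_r(t)$ leaves two infinite components form a set of positive measure. Choose a subset $D$ of it with $\mu(D)>0$ and
$$\int_D\ \sum_j\ \sum_{x:\,g_j(x)\in K_r(t)}h(x)\ d\mu(t)<\varepsilon.$$
This is possible because the sums are finite and $\mu$ is nonatomic. Put $N:=\bigcup_{t\in D}K_r(t)$ and $Z:=\bigcup_jg_j^{-1}(N)$. Mass transport gives $\int_Zh\,d\mu_\Omega<\varepsilon$.

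We claim that almost all components of the graph induced on $\Theta\setminus N$ are finite. Almost every orbit meets $D$. Let $C$ be an infinite component inside such an orbit, and let $K$ be a ball of radius $r$ in this orbit, centred in $D$. Let $U\supset C$ and $V$ be the two infinite components of the complement of $K$ in the orbit.

The set $D\cap U$ is finite. Otherwise there is a ball $K'\subset U$ of radius $r$, centred in $D$, which misses a fixed path from $C$ to $K$. Then $C$, $K$ and $V$ lie in one component of the complement of $K'$, and this complement has another infinite component $U'$. The sets $C,V,U'$ lie in three different components of the complement of $K\cup K'$, which is impossible.

Every point of $C$ adjacent to $N$ is within distance $r+1$ of $(D\cap U)\cup K$. These points therefore form a finite nonempty set. Let each point of $C$ spread a unit mass equally over that set. Each recipient gets infinite mass. By mass transport the recipients, and hence their orbits, form a null set. The claim follows.

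Let $\gamma$ be the minimum of $\iota$ over the component on $\Theta\setminus N$, and let $\gamma=\iota$ on $N$. This function is diffuse and shows that $Z$ is a cut.

*Step 4: other orbits, a weight that detects invariance.* Take a one-ended spanning forest, and let $\sigma(t)$ be the neighbour of $t$ in the direction of the end of its tree. The map $\sigma$ has no periodic points, and each set
$$\Delta(t):=\{s:\sigma^n(s)=t\text{ for some }n\ge0\}$$
is finite. Let $\mathcal V$ be the set of Borel functions $\psi$ with $\psi\circ\sigma=\psi$ and $|\psi|\le1$. We construct $q:\Omega\to[0,\infty)$ such that
$$\psi\in\mathcal V,\quad\sum_{i,j}\int_\Omega q\,|\psi\circ g_i-\psi\circ g_j|\,d\mu_\Omega<\infty\quad\Longrightarrow\quad\psi\text{ is a.e. constant}. \tag{6}$$

Let $\pi_m(t)$ be the first point $z$ among $t,\sigma(t),\sigma^2(t),\dots$ with $\#\Delta(z)\ge m$. The fibre $[t]_m$ of $\pi_m$ through $t$ is finite. Its cardinality $n_m(t)$ tends to infinity, since it contains $t,\dots,\sigma^n(t)$ once $m>\#\Delta(\sigma^n(t))$. Let $P_m$ be the operator of averaging over these fibres. By mass transport,
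$$\int\psi\zeta\,d\mu=\int\psi\,P_m\zeta\,d\mu\qquad(\psi\in\mathcal V,\ \zeta\in L^1).$$

Fix $\delta\in(0,1)$ and $\chi:\Omega\to[-1,1]$. Given a finite partition of $\Omega$, form a random set $D$ by keeping each cell independently with probability $\delta$. Put
$$\zeta_j:=\big((\delta^{-1}\mathbf 1_D-1)\chi\big)\circ g_j^{-1}\ \text{ on }g_j(\Omega),\qquad\zeta_j:=0\ \text{ elsewhere}.$$
We always have $\mathbb E|P_m\zeta_j(t)|\le2$. If the points of $g_j^{-1}([t]_m)$ lie in different cells, the averaged variables are independent and centred, with variance at most $1/\delta$. In that case $\mathbb E|P_m\zeta_j(t)|\le(\delta n_m(t))^{-1/2}$.

Choose $m$ large, and then take a partition far along a refining sequence that separates points. Dominated convergence gives $\mathbb E\sum_j\|P_m\zeta_j\|_1\le\delta$. Also $\mathbb E\mu_\Omega(D)=\delta\mu_\Omega(\Omega)$. With $M:=1+\mu_\Omega(\Omega)$, some outcome $D$ therefore satisfies
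$$\mu_\Omega(D)\le M\delta,\qquad\Big|\int_\Omega(\delta^{-1}\mathbf 1_D-1)\,\chi\,(\psi\circ g_j)\,d\mu_\Omega\Big|\le M\delta\quad\text{for all }j\text{ and all }\psi\in\mathcal V. \tag{7}$$

Let $(\chi_n)$ list a countable $L^1$-dense subset of the unit ball of $L^\infty(\Omega)$, each element infinitely often. Let $D_n$ satisfy (7) for $\chi=\chi_n$ and $\delta=2^{-n}$. Set $q:=\sum_n2^n\mathbf 1_{D_n}$. By the Borel–Cantelli lemma $q$ is finite a.e., and we redefine it as zero on the exceptional set.

Under the hypothesis of (6), $2^n\int_{D_n}|\psi\circ g_i-\psi\circ g_j|\,d\mu_\Omega\to0$. Then (7) yields $\int\chi_n(\psi\circ g_i-\psi\circ g_j)\,d\mu_\Omega\to0$. Each test function recurs infinitely often, so $\psi\circ g_i=\psi\circ g_j$ a.e. Now (5) proves (6).

*Step 5: other orbits, an isoperimetric inequality.* Omitting undefined terms, define the finite functions
$$q'(t):=1+\sum_jq(g_j^{-1}(t)),\qquad Q(t):=\sum_{s\in\Delta(t)}q'(s),\qquad h:=q+\sum_jQ\circ g_j.$$
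Suppose that $\int_{\partial A}h\,d\mu_\Omega<\infty$. The set $J:=\{\mathbf 1_A\ne\mathbf 1_A\circ\sigma\}$ is contained in $\bigcup_jg_j(\partial A)$. Mass transport gives
$$\int_\Theta q'(s)\,\#\{n\ge0:\sigma^n(s)\in J\}\,d\mu(s)=\int_JQ\,d\mu\le\int_{\partial A}h\,d\mu_\Omega.$$
The function $\psi:=\limsup_n\mathbf 1_A\circ\sigma^n$ belongs to $\mathcal V$. It agrees with $\mathbf 1_A$ at each point whose forward $\sigma$-orbit misses $J$. Hence
$$\int_\Theta q'\,|\psi-\mathbf 1_A|\,d\mu\le\int_{\partial A}h\,d\mu_\Omega. \tag{8}$$
It follows that
$$\int_\Omega q\,|\psi\circ g_i-\psi\circ g_j|\,d\mu_\Omega\le\int_{\partial A}q\,d\mu_\Omega+2\int_\Theta q'\,|\psi-\mathbf 1_A|\,d\mu<\infty.$$
By (6), either $\psi=0$ a.e. or $\psi=1$ a.e. Since $q'\ge1$, (8) gives
$$\min\{\mu(A),\mu(\Theta\setminus A)\}\le\int_{\partial A}h\,d\mu_\Omega.$$
By (3), every cut satisfies $\int_Zh\,d\mu_\Omega\ge\mu(\Theta)/2$. This completes the proof of (b). □

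**Corollary 1.** *Let $l\ge2$ and $0=\tau_1<\dots<\tau_l\le L$. Let $\Omega=(0,L)$ and $\Theta=(-\tau_l,L)$ carry the Lebesgue measure, and let $g_j(x)=x-\tau_j$. Denote by $d$ the dimension of the rational span of the $\tau_j$. The row is unifiable if and only if $d=1$, and strongly almost unifiable if and only if $d\le2$. It is always almost unifiable.*

PROOF: The row is measure preserving. Project $\Theta$ onto $\mathbb R/\tau_l\mathbb Z$. The fibres are connected in the graph and have bounded cardinality. Almost every orbit is mapped onto a coset of $\Gamma:=(\sum_j\mathbb Z\tau_j)/\mathbb Z\tau_l$. Edges project to steps by $\tau_i-\tau_j$, and every such step lifts to an edge. So almost every orbit is quasi-isometric to $\Gamma$, a finitely generated abelian group of rank $d-1$.

If $d=1$, the orbits are finite and there is no ergodic atom. If $d\ge2$, then $\Gamma$ contains an irrational rotation, so $\Theta$ is an ergodic atom. Its orbits have two ends exactly when $d=2$.

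Finally, choose integers $m_n\to\infty$ with $m_n\tau_j\to0$ modulo $1$ for all $j$. The sets $A_n=\{t:\sin2\pi m_nt>0\}$ satisfy $\mu(A_n)\to\mu(\Theta)/2$ and $\mu_\Omega(\partial A_n)\to0$. This excludes strong ergodicity. □

Thus the three properties are distinct. The last one can fail too. For the coordinate projections of $\Omega=\Theta^2$ with the product measure, one has $\mu_\Omega(\partial A)=2\mu(A)\mu(\Theta\setminus A)$.

## 3. Convexity of the relaxation: scalar case

For $k=1$ the functional is
$$I(u)=\int_\Omega F_u\,d\mu_\Omega,\qquad F_u(x):=f\big(x,u(g_1(x)),\dots,u(g_l(x))\big).$$
We need to control the cost of gluing functions along a cut. Given Borel representatives $u_1,\dots,u_N\in L^p$ and a Borel map $c:\Theta\to\{1,\dots,N\}$, put
$$u_c(t):=u_{c(t)}(t),\qquad H(x):=\sup_cF_{u_c}^+(x).$$
This supremum is a maximum over the finitely many labellings of $g_1(x),\dots,g_l(x)$ that give equal labels to equal points. So $H$ is measurable, and it is finite if $f$ is real-valued. The next lemma replaces growth conditions.

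**Lemma 2.** *If $I(u_c)<\infty$ for every $c$, then $H\in L^1(\Omega)$.*

PROOF: The classes of maps $c$ form a complete metric space under the distance $\mu\{c\ne c'\}$. The finite function $G(c):=\int F_{u_c}^+\,d\mu_\Omega$ is lower semicontinuous on it. Indeed, a convergent sequence has a subsequence that is eventually equal to its limit at a.e. point, and (1) and Fatou's lemma apply. By Baire's theorem, $G\le M$ on some ball with centre $c_0$ and radius $\delta>0$.

Partition $\Theta$ into sets $e_1,\dots,e_n$ of measure less than $\delta/l$. On $\bigcap_jg_j^{-1}(e_{m_j})$ the function $F_{u_c}$ depends only on the restriction of $c$ to $\bigcup_je_{m_j}$. Extending this restriction by $c_0$ gives an element of the ball. Summing over all $(m_1,\dots,m_l)$, we get $G(c)\le n^lM$ for every $c$.

Now take refining finite partitions $\mathcal Q_\nu$ of $\Theta$ that separate points. Let $\Omega_\nu$ be the set of $x$ for which distinct points among the $g_j(x)$ lie in distinct cells. Then $\Omega_\nu\uparrow\Omega$. Label the cells independently and uniformly. For $x\in\Omega_\nu$, a labelling realizing $H(x)$ occurs with probability at least $N^{-l}$. Hence
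$$\int_{\Omega_\nu}H\,d\mu_\Omega\le N^l\,\mathbb E\,G(c)\le N^ln^lM.$$
Let $\nu\to\infty$. □

**Theorem 2.** *Let $1\le p\le\infty$. Then $sc^-I=I^{**}$ in each of the following cases:*

(a) *the row is unifiable;*

(b) *the row is strongly almost unifiable and $f$ is real-valued;*

(c) *the row is almost unifiable and $I$ is real-valued on $L^p$.*

PROOF: Let $I(u_i)<\infty$ and $\lambda_i\ge0$ for $i=1,\dots,N$, with $\sum_i\lambda_i=1$. Put $h:=H+\sum_i|F_{u_i}|$. There are cuts $Z_\nu$ with
$$\int_{Z_\nu}h\,d\mu_\Omega\le1/\nu.$$
In case (a) take the empty set. In case (b) the function $h$ is finite. In case (c) it is integrable by Lemma 2.

Let $\gamma_\nu$ be a diffuse function associated with $Z_\nu$, and let $(\varphi_n)$ be dense in $L^1(\Theta)$. Consider the vector measure $\mathbf m_\nu$ on $\mathbb R$ with components
$$e\mapsto\int_{\gamma_\nu^{-1}(e)}\varphi_n\,d\mu\quad(n\le\nu),\qquad e\mapsto\int_{(\gamma_\nu\circ g_1)^{-1}(e)\setminus Z_\nu}F_{u_i}\,d\mu_\Omega\quad(i\le N).$$
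It is nonatomic, by diffuseness and (1). Lyapunov's theorem states that a nonatomic finite-dimensional vector measure has convex range. Applying it repeatedly, we partition $\mathbb R$ into sets $e_1,\dots,e_N$ with $\mathbf m_\nu(e_i)=\lambda_i\mathbf m_\nu(\mathbb R)$. Put
$$A_i^\nu:=\gamma_\nu^{-1}(e_i),\qquad v_\nu:=\sum_i\mathbf 1_{A_i^\nu}u_i.$$

The first group of components gives $\mathbf 1_{A_i^\nu}\rightharpoonup\lambda_i$ in $L^\infty$. Hence $v_\nu\rightharpoonup\sum_i\lambda_iu_i$ in $L^p$. For a.e. $x\notin Z_\nu$, all points $g_j(x)$ lie in the same $A_i^\nu$. The second group of components therefore gives
$$I(v_\nu)=\sum_i\lambda_i\int_{\Omega\setminus Z_\nu}F_{u_i}\,d\mu_\Omega+\int_{Z_\nu}F_{v_\nu}\,d\mu_\Omega\le\sum_i\lambda_iI(u_i)+\frac1\nu.$$
So every point of the convex hull of the epigraph of $I$ is the weak limit of a sequence from the epigraph. The two sets thus have the same weak closure. □

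For $p<\infty$ the proof also shows that $I^{**}$ is the greatest *sequentially* weakly lower semicontinuous minorant of $I$. Indeed, the epigraph of any such minorant is norm closed and contains the convex hull above.

**Corollary 2.** *In each case of Theorem 2, if $I$ is weakly lower semicontinuous, then it is convex. If moreover $p<\infty$, then $I$ is weakly lower semicontinuous if and only if it is convex and strongly lower semicontinuous.*

We turn to the converse. On an expanding set, a penalty on differences compensates a small concave term, up to an error depending only on a mean value. Mean values are weakly continuous, so this error preserves lower semicontinuity while allowing convexity to fail.

The estimate we need is a version of Cheeger's inequality; compare [2] for convex functions other than the square. Write $v_B$ for the $\mu$-mean of $v$ over $B$.

**Lemma 3.** *Let $B$ satisfy (4), and let $\Psi(t)=t^2$ or $\Psi(t)=\sqrt{1+t^2}-1$. Put $K:=8/\kappa^2$ and*
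$$\mathcal E(v):=\int_{B^2}\Psi(v(s)-v(t))\,d\rho_{h^2}(s,t).$$
*Then $\int_B\Psi(v-v_B)\,d\mu\le K\mathcal E(v)$ for every $v\in L^1$.*

PROOF: In both cases $\Psi$ is even and convex, and $\Psi(\lambda t)\le\lambda^2\Psi(t)$ for $\lambda\ge1$. For $0<\delta<1$ convexity therefore gives
$$\Psi(a)\le\frac{\Psi(b)}{1-\delta}+\frac{\Psi(a-b)}{\delta}. \tag{9}$$
In particular, $\Psi(a+b)\le2\Psi(a)+2\Psi(b)$. Multiplying (9) by $1-\delta$, taking $\delta=\kappa/(2h)$ and exchanging $a$ and $b$, we obtain
$$h\,|\Psi(a)-\Psi(b)|\le\frac\kappa2\big(\Psi(a)+\Psi(b)\big)+\frac{2h^2}\kappa\Psi(a-b).$$
This also holds for $h=\infty$.

Let $v\ge0$ be bounded and vanish on at least half of $B$. Applying (4) to the superlevel sets of $\Psi(v)$ in $B$ gives
$$\kappa\int_B\Psi(v)\,d\mu\le\frac12\int_{B^2}|\Psi(v(s))-\Psi(v(t))|\,d\rho_h\le\frac\kappa2\int_B\Psi(v)\,d\mu+\frac1\kappa\mathcal E(v).$$
Hence $\int_B\Psi(v)\,d\mu\le2\kappa^{-2}\mathcal E(v)$. Truncation removes the boundedness assumption.

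For general $v$, let $b$ be a median of $v$ on $B$ and apply this estimate to $(v-b)^\pm$. Since $\Psi$ is superadditive on $[0,\infty)$, we have $\mathcal E((v-b)^+)+\mathcal E((v-b)^-)\le\mathcal E(v)$. Thus $\int_B\Psi(v-b)\,d\mu\le2\kappa^{-2}\mathcal E(v)$. Finally, by Jensen's inequality,
$$\int_B\Psi(v-v_B)\,d\mu\le2\int_B\Psi(v-b)\,d\mu+2\mu(B)\Psi(v_B-b)\le4\int_B\Psi(v-b)\,d\mu.\qquad\square$$

**Theorem 3.** *In each case below there is an integrand $f\ge0$ such that, for every $1\le p\le\infty$, the functional $I$ is weakly lower semicontinuous on $L^p$ and not convex.*

(a) *The row is not unifiable.*

(b) *The row is not strongly almost unifiable. Here $f(x,\cdot)$ can be taken to be a real polynomial of degree at most four.*

(c) *The row is not almost unifiable. Here $f(x,\cdot)$ can be taken real analytic and Lipschitz, with a constant independent of $x$, and $I$ is finite and Lipschitz on $L^1$.*

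PROOF: Choose a weight $h$ as follows. In case (a) let $h=\infty$. In case (b) let $h=1+h_0/w$, where $h_0$ is a finite weight violating Definition 1. In case (c) let $h=1$. In every case $\inf_Z\int_Zhw\,d\mu_\Omega>0$, so Lemma 1 provides an $h$-expanding set $B$.

Let $m$ be the marginal of $\rho_1|_{B^2}$. Then $m\le\mu|_B$. Also $m(B)>0$, by (4) and $\rho_h\ll\rho_1$. We use integrands of the form
$$f(x,y):=\frac{w(x)}{l^2}\sum_{i,j}\mathbf 1_B(g_i(x))\,\mathbf 1_B(g_j(x))\,\Phi(x,y_i,y_j).$$
The inclusion $L^p\subset L^1$ is continuous for the weak topologies. It is therefore enough to prove weak lower semicontinuity on $L^1$ and nonconvexity on the constants.

*Step 1: cases (a) and (b).* Take $\Psi(t)=t^2$ in Lemma 3, and set
$$\Phi(x,a,b):=2Kh(x)^2(a-b)^2+(a^2-1)^2.$$
Then
$$I(u)=2K\mathcal E(u)+\int_B(u^2-1)^2\,dm.$$
Since $I(\pm1)=0<m(B)=I(0)$, the functional is not convex. It is strongly lower semicontinuous on $L^1$ by Fatou's lemma.

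The functional $C(u):=2m(B)u_B^2-4u_B\int_Bu\,dm$ is weakly continuous on $L^1$. On the linear space $\{\mathcal E<\infty\}$ we have
$$I(u)-C(u)=\Big[2K\mathcal E(u)-2\int_B(u-u_B)^2\,dm\Big]+\int_B(u^4+1)\,dm,$$
and $I-C=+\infty$ outside it. By Lemma 3 the bracket is a finite nonnegative quadratic form, so it is convex. Thus $I-C$ is convex and strongly lower semicontinuous. It is therefore weakly lower semicontinuous, and so is $I$.

*Step 2: the integrand in case (c).* Take $\Psi(t)=\sqrt{1+t^2}-1$, and put
$$R(a,\xi):=\Psi(a+\xi)-\Psi(a)-\Psi'(a)\xi\ge0.$$
There is $c>0$ such that
$$R(a,\xi)\le6\Psi(\xi)\ \text{ for all }a,\qquad R(a,\xi)\ge c\,\Psi(\xi)\ \text{ for }|a|\le6. \tag{10}$$
To see this, note that $\frac13\min(\xi^2,|\xi|)\le\Psi(\xi)\le\min(\xi^2,|\xi|)$. The upper bound in (10) follows from $|\Psi'|\le1$ and $\Psi''\le1$. The lower bound follows for $|\xi|\le1$ from $\min_{[-7,7]}\Psi''>0$, and then for $|\xi|\ge1$ from the convexity of $R(a,\cdot)$.

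With $\varepsilon:=\min\{1,c/(48K)\}$, set
$$\Phi(a,b):=\Psi(a-b)+\Psi\big(\Psi(a)+\Psi(b)-\varepsilon\big).$$
This function is nonnegative and real analytic, and its gradient is bounded. Hence $I(u)=\int_{B^2}\Phi(u(s),u(t))\,d\rho_1$ is finite and Lipschitz on $L^1$. If $2\Psi(t_0)=\varepsilon$, then $I(\pm t_0)=0<I(0)$. So $I$ is not convex.

*Step 3: lower semicontinuity in case (c).* Put $\lambda:=\Psi'(\Psi(a)+\Psi(b)-\varepsilon)$. Convexity of the outer $\Psi$ gives
$$\Phi(a+\xi,b+\eta)-\Phi(a,b)-\nabla\Phi(a,b)\cdot(\xi,\eta)\ge R(a-b,\xi-\eta)+\lambda\big(R(a,\xi)+R(b,\eta)\big). \tag{11}$$
We always have $\lambda\ge-\varepsilon$. If $\max(|a|,|b|)>3$, then $\lambda\ge\Psi'(1)\ge1/2$, because $\Psi(3)>2$.

Let $\tilde\xi:=\xi\mathbf 1_{\{|a|\le3\}}$ and $\tilde\eta:=\eta\mathbf 1_{\{|b|\le3\}}$. The right-hand side of (11) is at least
$$\frac c2\Psi(\tilde\xi-\tilde\eta)-6\varepsilon\big(\Psi(\tilde\xi)+\Psi(\tilde\eta)\big). \tag{12}$$
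There are three cases to check.

- If $|a|,|b|\le3$, use (10) and $\lambda\ge-\varepsilon$.
- If $|a|\le3<|b|$, the right-hand side of (11) is at least $\frac12R(a,\xi)\ge\frac c2\Psi(\xi)$, and $\tilde\eta=0$. The case $|b|\le3<|a|$ is symmetric.
- If $|a|,|b|>3$, the right-hand side of (11) is nonnegative and (12) vanishes.

Fix $u\in L^1$. For $v\in L^1$ put $\tilde v:=v\mathbf 1_{\{|u|\le3\}}$ and
$$\Lambda(v):=\int_{B^2}\nabla\Phi(u(s),u(t))\cdot(v(s),v(t))\,d\rho_1.$$
Integrating (11) and (12), and then using Lemma 3 with $h=1$, we obtain
$$\begin{aligned}
I(u+v)-I(u)-\Lambda(v)&\ge\frac c2\mathcal E(\tilde v)-12\varepsilon\int_B\Psi(\tilde v)\,d\mu\\
&\ge\Big(\frac c2-24\varepsilon K\Big)\mathcal E(\tilde v)-24\varepsilon\mu(B)\Psi(\tilde v_B)\\
&\ge-24\varepsilon\mu(B)\Psi(\tilde v_B).
\end{aligned}$$
Both $\Lambda$ and $v\mapsto\tilde v_B$ are bounded linear functionals on $L^1$. Hence $I$ is weakly lower semicontinuous at $u$. □

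## 4. Convexity of the relaxation: vectorial case

We return to the general functional (2).

**Definition 2.** A set $Z\subset\Omega$ is a *cut* for the matrix $\{g_{ij}\}$ if there are diffuse functions $\gamma_1,\dots,\gamma_k$ such that all the functions $\gamma_i\circ g_{ij}$ coincide a.e. on $\Omega\setminus Z$. Unifiable, strongly almost unifiable and almost unifiable matrices are defined in terms of cuts as in Definition 1.

**Theorem 4.** *Let $1\le p\le\infty$, and let $\{g_{ij}\}$ satisfy (1). The equality $sc^-I=I^{**}$ holds on $L^p_k$*

(a) *for every integrand if and only if the matrix is unifiable;*

(b) *for every real-valued integrand if and only if the matrix is strongly almost unifiable;*

(c) *for every integrand with $I$ real-valued on $L^p_k$ if and only if the matrix is almost unifiable.*

*If one of these conditions on the matrix fails, the corresponding class contains an integrand $f\ge0$ for which $I$ is weakly lower semicontinuous and not convex. In case (b), $f(x,\cdot)$ can be chosen to be a polynomial of degree at most four. In case (c), it can be chosen real analytic and Lipschitz, with a constant independent of $x$.*

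PROOF: As in [10], let $\Theta':=\{1,\dots,k\}\times\Theta$ carry the product of the counting measure and $\mu_\Theta$. Arrange the maps $x\mapsto(i,g_{ij}(x))$ in a row of length $kl$. A function on $\Theta'$ is diffuse exactly when its $k$ components are. So this row and the matrix have the same cuts.

The natural isomorphism $L^p_k\cong L^p(\Theta')$ preserves weak topologies and convexity. It turns (2) into the scalar functional of this row, with the same integrand. Theorem 2 now gives sufficiency. Theorem 3 gives the stated counterexamples, for which $sc^-I=I\ne I^{**}$. □
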